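# Exact Convergence Rates of Potential Adjustment for a Nonlinear Network Flow Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The potential adjustment algorithm computes the stationary flow in a gas or water network by raising one node potential at a time. Fügenschuh and Humpola gave a one-sided estimate for its error, with a constant that is exponential in the number of nodes. We determine the true rate for every connected network with power-law arcs, every starting point and every pivot strategy that visits each node once per sweep. The exponents may differ from arc to arc. The rate is governed by a bottleneck parameter $\Gamma\ge0$ of the arcs that carry no flow in the solution. If $\Gamma=0$, the error decays geometrically. Otherwise the error after $j$ sweeps has exact order $j^{-1/\Gamma}$. If the ends of certain critical arcs are eventually visited in a fixed relative order, the error is asymptotically equal to $c\,j^{-1/\Gamma}$, and we characterize $c$. For $\Gamma=0$ and a fixed visiting order we identify the exact geometric rate.

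**Keywords:** Nonlinear Network Flow; Gauss–Seidel Relaxation; Convergence Rates.

## 1 Introduction

In a gas or water network the flow on an arc is a nonlinear function of the potential difference between its ends. Once the active elements are set and the variable bounds are relaxed, the flow is unique and solves a convex program, as shown by Maugis [12] and Collins et al. [5]. A classical way to compute it is to pick a node that receives more than it passes on, and to raise its potential until it is balanced, see Osiadacz [14]. We ask how fast this method converges on a given network.

Fügenschuh and Humpola [7] proposed a pivot strategy that arranges these steps in sweeps over the $n$ nodes. Their Theorem 2 estimates the total imbalance $\mathcal E_j$ after $j$ sweeps by

$$\mathcal E_{j+1}\le \mathcal E_j-C^n\left(\frac{\mathcal E_j}{2n}\right)^{k+1}. \tag{1.1}$$

In their proof $C\le 1$, and for small errors $k+1$ is the largest exponent of a flow law. For $k>0$ this gives $\mathcal E_j=O(j^{-1/k})$, with a constant exponential in $n$. It does not say whether a given network is really that slow.

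Convergence of such relaxation methods in very general orders was studied by Bertsekas and El Baz [3]. When the equations are smooth and regular at the solution, the local rate follows by linearization, see Ortega and Rheinboldt [13]. Smoothness fails on a nonlinear pipe without flow, such as a dead end. These pipes are also known to disturb Newton-type solvers [6].

The closest recent work treats the same local update under the name $\ell^p$-relaxation, where $p=1+1/(k+1)$, on unweighted graphs with random pivots. Amir, Nazarov and Peres [1] found the worst-case time to consensus up to logarithmic factors, and Gan [8] gave estimates for boxes, trees and expanders. For prescribed boundary values and $1<p<2$, Gan, Peres and Zuo [9] bound the expected number of updates by $n^{2p/(p-1)}$ times a power of the inverse accuracy, and show that the exponent of $n$ is optimal.

We determine the asymptotic behavior of each individual instance. In Section 4 we define a number $\Gamma$ from the arcs without flow. For arbitrary sweep orders, we prove that the error decays geometrically if $\Gamma=0$, and has exact order $j^{-1/\Gamma}$ otherwise. With different exponents on the arcs, $\Gamma$ can be a difference of two exponents, and the potentials converge with an exponent of their own.

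In Section 5 we show that $j^{1/\Gamma}\mathcal E_j$ converges, and we obtain the limit from a finite system of equations. This needs a condition on the visiting order, which cannot be dropped. It holds for every fixed order, and for the strategy of [7] when the critical arcs are dead ends. Section 6 gives the exact geometric rate for $\Gamma=0$ and a fixed order. To our knowledge, these results are new outside the smooth case.

As a preparation, Section 3 replaces the exponential constant resulting from (1.1) by a polynomial one. That estimate is a weighted, deterministic counterpart of the bound in [9]. All our statements concern the error after $j$ sweeps rather than the decrease in a single sweep, and we do not use (1.1). They describe this particular algorithm; for a different relaxation method with complexity guarantees see [4].

## 2 Mathematical Background

### 2.1 The Model

Let $G=(V,E)$ be a connected directed graph without loops, with $n$ nodes and $m$ arcs. Paths and components ignore directions, and $e=vw$ means that $e$ joins $v$ and $w$ in either direction. Each arc has a law

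$$\Phi_e(q)=\alpha_e q|q|^{k_e}+\beta_e,\qquad \alpha_e>0,\quad k_e\ge0,\quad \beta_e\in\mathbb R.$$

Given supplies with $\sum_v s_v=0$, we seek flows $q$ and potentials $\pi$ with

$$\Phi_e(q_e)=\pi_v-\pi_w\quad\forall\, e=(v,w),\qquad \sum_{e=(v,w)}q_e-\sum_{e=(w,v)}q_e=s_v\quad\forall\, v\in V. \tag{2.1}$$

This system has a solution, its flow $q^*$ is unique, and its potential is unique up to an additive constant; see [5] and [7, Sections 5.1 and 5.2]. Positive height factors with product one around each cycle, as allowed in [7], can be removed by rescaling the potentials and the arc constants.

### 2.2 The Algorithm

Any vector $\pi$ defines a flow through the first equation in (2.1). The error at a node and the total error are

$$\varepsilon(v):=s_v+\sum_{e=(w,v)}q_e-\sum_{e=(v,w)}q_e,\qquad \mathcal E:=\sum_{v\in V}|\varepsilon(v)|.$$

The node errors sum to zero, so the positive ones sum to $\mathcal E/2$.

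A *visit* to a node with $\varepsilon(v)>0$ raises $\pi_v$ until $\varepsilon(v)=0$. A visit to any other node changes nothing. A *sweep* visits every node once, in an order that may change from sweep to sweep. The strategy of [7] begins each sweep at a node of largest positive error, and always continues with a neighbor of a node already visited. An index $j$ refers to the state after $j$ sweeps. The start $\pi^0$ is arbitrary, and we assume $\mathcal E_0>0$.

We normalize the solution $\pi^*$ by $\min_v(\pi^*_v-\pi^0_v)=0$, and define the *gap* and the set of *anchors* by

$$d:=\pi^*-\pi,\qquad Z:=\{v\in V: d^0_v=0\}.$$

For the usual start $\pi^0=0$, the anchors are the nodes of lowest potential in the solution.

For $e=(v,w)$ set $\xi_{e,v}(t):=q_e^*-\Phi_e^{-1}(\Phi_e(q^*_e)-t)$ and $\xi_{e,w}(t):=-\xi_{e,v}(-t)$. These are increasing homeomorphisms of $\mathbb R$ that fix $0$. We have $|\xi_{e,v}(d_v-d_w)|=|q_e^*-q_e|$ and

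$$\varepsilon(v)=\sum_{e=vw}\xi_{e,v}(d_v-d_w). \tag{2.2}$$

Let $\tau_v(d)$ be the zero of $t\mapsto\sum_{e=vw}\xi_{e,v}(t-d_w)$. It is nondecreasing in $d$, and a visit replaces $d_v$ by $\min\{d_v,\tau_v(d)\}$.

## 3 A Global Error Bound

The first lemma collects known monotonicity properties, cf. [1, 3] and [7, Lemma 1].

**Lemma 1.** *Along any sequence of visits, $\mathcal E$ does not increase, and a node with $\varepsilon(v)\ge0$ keeps this property. If two runs use the same visits, an initial inequality between their gap vectors persists. In particular, $d\ge0$ and $d|_Z=0$ at all times.*

Proof: A visit distributes the positive error of a node among its neighbors in nonnegative portions. This gives the first claim. The second holds because $\min\{d_v,\tau_v(d)\}$ is nondecreasing in $d$. For the last, compare with the constant run $d=0$ and note that gaps never increase. □

**Lemma 2.** *For $t\in\mathbb R$ and $S:=\{v:d_v>t\}$ we have*

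$$\sum_{e=vw,\ v\in S,\ w\notin S}|q_e^*-q_e|=\sum_{v\in S}\varepsilon(v).$$

*Hence $|q_e^*-q_e|\le\mathcal E/2$ for every arc.*

Proof: Sum (2.2) over $S$. The arcs inside $S$ cancel, and the other terms are positive. Every arc with $q_e\neq q_e^*$ leaves some such set. □

Let $r^i_w:=d^{i-1}_w-d^i_w$ be the rise of node $w$ in sweep $i$.

**Lemma 3.** *Let $\omega_e$ be concave and nondecreasing with $\omega_e(0)=0$. Suppose that $|\xi_{e,v}(t)-\xi_{e,v}(t')|\le\omega_e(|t-t'|)$ for all values $t,t'$ taken by $d_v-d_w$ from the end of sweep $j$ on. Then, for $i>j$ and $\ell\ge1$,*

$$\varepsilon_i(v)\le\sum_{e=vw}\omega_e(r^i_w),\qquad \mathcal E_{j+\ell}\le2\sum_{v\in V}\sum_{e=vw}\omega_e(d^j_w/\ell). \tag{3.1}$$

Proof: Directly after the visit to $v$ we have $\varepsilon(v)\le0$. For the rest of sweep $i$ the potential of $v$ is fixed, and that of $w$ rises by at most $r^i_w$. This proves the first inequality. Sum it over the nodes with positive error, and average over $i=j+1,\dots,j+\ell$. The second inequality follows from $\mathcal E_{j+\ell}\le\mathcal E_i$, concavity, and $\sum_i r^i_w\le d^j_w$. □

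Let $D$ be the diameter of $G$ and $Q:=\max_e|q_e^*|+\mathcal E_0$. Let $a_-$ and $a_+$ be the smallest and largest of the numbers $\alpha_eQ^{k_e}$, and set $\kappa:=a_+/a_-$.

**Theorem 1.** *Let $k>0$ and $k\ge\max_e k_e$. There is a constant $c_k$, depending only on $k$, such that for arbitrary sweep orders*

$$\mathcal E_j\le c_k\,Q\left(\frac{\kappa D\,m^{k+1}}{j}\right)^{1/k}\qquad\forall\, j\ge1.$$

*Moreover, $d^j\to0$.*

Proof: By Lemmas 1 and 2 all flows lie in $[-Q,Q]$. Over an interval of given length, the increment of $q|q|^{k_e}$ is smallest when the interval is centered at zero. Hence, for $q,q'\in[-Q,Q]$,

$$2Qa_-\left(\frac{|q-q'|}{2Q}\right)^{k+1}\le|\Phi_e(q)-\Phi_e(q')|\le(k+1)a_+|q-q'|.$$

The right inequality and Lemma 2, applied along a shortest path to $Z$, give $d_w\le(k+1)a_+D\,\mathcal E$. The left one allows $\omega_e(t)=2Q\,(t/(2Qa_-))^{1/(k+1)}$ in Lemma 3. Thus $\mathcal E_j\le\eta$ implies

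$$\mathcal E_{j+\ell}\le 8mQ\left(\frac{(k+1)\kappa D\eta}{Q\ell}\right)^{1/(k+1)}.$$

This is at most $\eta/2$ once $\ell\ge(k+1)(16m)^{k+1}\kappa D\,(Q/\eta)^k$. Apply this for $\eta=Q,Q/2,Q/4,\dots$ and sum the geometric series of sweep counts. Both claims follow. □

## 4 The Exact Order of Convergence

### 4.1 Stiffness and Depth

We call an arc *idle* if $q^*_e=0$. The *stiffness* of an arc is $\sigma_e:=k_e$ if it is idle, and $\sigma_e:=0$ otherwise. Set

$$\phi_e(t):=\begin{cases}\operatorname{sign}(t)\,(|t|/\alpha_e)^{1/(1+k_e)}&\text{if $e$ is idle,}\\ t/\Phi_e'(q^*_e)&\text{otherwise.}\end{cases}$$

On idle arcs $\xi_{e,v}=\phi_e$. On the other arcs $\xi_{e,v}$ is smooth near $0$, with linearization $\phi_e$. So there are $t_0\in(0,1]$ and $C$ such that, for $|t|,|t'|\le t_0$,

$$|\xi_{e,v}(t)-\xi_{e,v}(t')|\le C|t-t'|^{1/(1+\sigma_e)},\qquad |t|\le C|\xi_{e,v}(t)|^{1+\sigma_e}. \tag{4.1}$$

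From now on $c$ and $C$ denote positive constants that may change from line to line. They may depend on the instance and the start, but not on $j$.

The *bottleneck value* of a node $v\notin Z$ is

$$b_v:=\max_{P}\ \min_{e\in P}\sigma_e,$$

where $P$ ranges over the paths from $v$ to $Z$. On $Z$ we set $b_v:=\infty$. Arcs with both ends in $Z$ never change their flow and are ignored from here on. For every other arc $e=vw$ let $b_e:=\min\{b_v,b_w\}$, and call $h_e:=\sigma_e-b_e$ its *depth*. Define

$$\Gamma:=\max_e h_e,\qquad \Lambda:=\max_e\frac{h_e}{1+b_e}.$$

The number $\Gamma$ plays a role similar to Hajek's critical depth in simulated annealing [10].

The first arc of a maximizing path has nonnegative depth, so $\Gamma,\Lambda\ge0$. For every arc $e=vw$ we have $b_v\ge\min\{\sigma_e,b_w\}$. Therefore $h_e>0$ implies $b_v=b_w=b_e$.

By Theorem 1 there is a sweep $j_0$ after which $\mathcal E\le1$, all gaps are at most $t_0$, and every node outside $Z$ has been raised at least once. From then on $\varepsilon\ge0$ outside $Z$, while $\varepsilon\le 0$ on $Z$ by (2.2). Hence each later visit to $v\notin Z$ sets $d_v:=\tau_v(d)$, and

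$$\mathcal E=2\sum_{e=vw,\ v\notin Z,\ w\in Z}\xi_{e,v}(d_v). \tag{4.2}$$

Lemma 2 and (4.1), applied along a maximizing path, give

$$d_v\le C\,\mathcal E^{1+b_v}\qquad\forall\, v\notin Z. \tag{4.3}$$

Finally, $\tau_v(d)>0$ whenever a neighbor of $v$ has positive gap. So two adjacent nodes outside $Z$ keep positive gaps forever. We call $v\notin Z$ *enclosed* if all its neighbors are anchors. Outside $Z$, only enclosed nodes can reach gap zero.

### 4.2 Matching Bounds

**Lemma 4.** *If $e=vw$ has depth $h_e>0$, then $d^j_v\ge c\,j^{-(1+b_e)/h_e}$ for all $j\ge1$.*

Proof: Let $b:=b_e$, and let $b'$ be the least stiffness exceeding $b$. Let $K$ be the component of $v$ in the graph formed by the arcs of stiffness greater than $b$. Then $w\in K$ and $K\cap Z=\emptyset$, and all arcs leaving $K$ have stiffness at most $b$.

Consider an auxiliary run with the same visits. Its gap $\hat d$ starts at a small value $\eta>0$ on $K$ and at $0$ elsewhere, where $\eta\le\min\{t_0,\min_K d^0\}$. The constants $C$ below do not depend on $\eta$. By Lemma 1 we have $0\le\hat d\le d$, and $\hat d$ stays zero outside $K$.

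In this run the nodes of $K$ have nonnegative error at the start, and hence always. All other nodes have nonpositive error. With $M:=\max\hat d\le\eta$, summing (2.2) over $K$ and using (4.1) gives

$$\hat{\mathcal E}\le CM^{1/(1+b)}.$$

By Lemma 2 and (4.1), any two gaps in $K$ differ by at most $CM^{(1+b')/(1+b)}$. For small $\eta$ this is at most $M/2$. Thus $M\le2\hat d_v$, and $\hat{\mathcal E}\le C\hat d_v^{\,1/(1+b)}$ at all times.

Now let a visit lower $\hat d_v$ from $t$ to $t'$. The visit does not increase $\hat{\mathcal E}$. Applying Lemma 2 and (4.1) to the arc $e$, we find that

$$|\hat d_v-\hat d_w|\le C\,t^{(1+\sigma_e)/(1+b)}$$

both before and after the visit. Since $\hat d_w$ is unchanged, $t'\ge t(1-Ct^\theta)$ with $\theta:=h_e/(1+b)$. For small $\eta$ we have $Ct^\theta\le1/2$, and so $(t')^{-\theta}\le t^{-\theta}+C$. After $j$ visits to $v$ we obtain $d_v\ge\hat d_v\ge(\eta^{-\theta}+Cj)^{-1/\theta}$. □

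**Theorem 2.** *Consider any start and arbitrary sweep orders. If $\Gamma=0$, then $\mathcal E_j$ and $\|\pi^*-\pi^j\|_\infty$ are $O(\rho^j)$ for some $\rho<1$. If $\Gamma>0$, then for all $j\ge1$*

$$c\,j^{-1/\Gamma}\le\mathcal E_j\le C\,j^{-1/\Gamma},\qquad c\,j^{-1/\Lambda}\le\|\pi^*-\pi^j\|_\infty\le C\,j^{-1/\Lambda}.$$

Proof: Both sequences are nonincreasing, so it suffices to consider $j\ge j_0$. Suppose that $\mathcal E_j\le\eta\le1$. Lemma 3 with $\omega_e(t)=Ct^{1/(1+\sigma_e)}$, together with (4.3), yields

$$\mathcal E_{j+\ell}\le C\sum_e\left(\frac{\eta^{1+b_e}}{\ell}\right)^{1/(1+\sigma_e)}=C\eta\sum_e\left(\ell\,\eta^{h_e}\right)^{-1/(1+\sigma_e)}.$$

So $O(\eta^{-\Gamma})$ sweeps bring the error down to $\eta/2$. For $\Gamma=0$ this is geometric decay, which passes to $d$ by (4.3). For $\Gamma>0$, summing over successive halvings gives $\mathcal E_j\le Cj^{-1/\Gamma}$.

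Next let $\Gamma>0$, $\max d^j\le\eta\le1$ and $\ell\ge n$. Among the sweeps $j+1,\dots,j+\ell$ there is one, say $i$, with $\sum_w r^i_w\le r:=n\eta/\ell\le1$. Let $t<t'$ be consecutive values of $d^i$, and let $S:=\{v:d^i_v>t\}$. This set is disjoint from $Z$. Choose $v\in S$ and an arc $e$ at $v$ such that $\sigma_e$ is as large as possible.

By Lemma 2 and the first inequality in (3.1), every arc $f$ leaving $S$ has $|q_f^*-q_f|\le Cr^{1/(1+\sigma_e)}$. A maximizing path from $v$ leaves $S$ through an arc with $\sigma_f\ge b_v\ge b_e$. For this arc (4.1) gives

$$t'-t\le Cr^{(1+b_e)/(1+\sigma_e)}\le Cr^{1/(1+\Lambda)}.$$

There are fewer than $n$ such differences, and $\min d^i=0$. Hence $\max d^{j+\ell}\le C(\eta/\ell)^{1/(1+\Lambda)}$. So $O(\eta^{-\Lambda})$ sweeps halve the bound $\eta$, which proves the second upper bound.

For the lower bounds, apply Lemma 4 to an arc attaining $\Lambda$ and to an arc attaining $\Gamma$. In the latter case use (4.3) to pass from $d_v$ to $\mathcal E$. □

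Suppose that all arcs have the same exponent $k>0$. Then $\Gamma=\Lambda=k$ if some idle arc is not connected to $Z$ through idle arcs, and $\Gamma=0$ otherwise. For a passive network ($\beta=0$) and the start $\pi^0=0$, convergence is therefore sublinear exactly if some idle pipe lies above the lowest potential level.

*Example 1.* Take the path $v,u,o$ with $s=0$, $\beta=0$ and $k_{vu}>k_{uo}$. Start at $\pi^0_v=\pi^0_u=-1$ and $\pi^0_o=0$. Both arcs are idle and $Z=\{o\}$. Hence $\Gamma=k_{vu}-k_{uo}$ and $\Lambda=\Gamma/(1+k_{uo})$. The true exponent $1/\Gamma$ can thus be arbitrarily larger than the exponent $1/k_{vu}$ given by (1.1).

## 5 The Leading Constant

In this section $\Gamma>0$, and arcs of depth $\Gamma$ are called *critical*. We assume that the run is *consistent*: from some sweep on, the two ends of each critical arc are always visited in the same relative order. The earlier one is the *first end* of the arc. Apart from this, the order may keep changing. We enlarge $j_0$ so that these relative orders hold after sweep $j_0$.

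We will enclose the run between time shifts of explicit power functions. This idea is familiar from the porous medium equation, see Aronson and Peletier [2]. Here one power is needed for each stiffness value.

### 5.1 The Profile Equations

Let $\Sigma$ be the set of stiffness values. A *profile* is a family $y=(y^\sigma)_{\sigma\in\Sigma}$ of vectors in $\mathbb R^V$ such that $y^\sigma$ vanishes on $Z$ and agrees at the two ends of every arc of stiffness greater than $\sigma$. In particular, $y^\sigma_v=0$ for $\sigma<b_v$.

For $v\notin Z$ the *leading coefficient* is $\bar y_v:=y^{b_v}_v$. It has the same value at both ends of a critical arc. We call the profile *positive* if this value is positive for every critical arc.

Set $\lambda_{e,v}:=(1+b_v)/\Gamma$ if $e$ is critical with first end $v$, and $\lambda_{e,v}:=0$ otherwise. For $v\notin Z$ define

$$N_v(y):=\sum_{e=vw}\phi_e\big(y_v^{\sigma_e}-y_w^{\sigma_e}\big),\qquad F_v(y):=\sum_{e=vw}\phi_e\big(y_v^{\sigma_e}-y_w^{\sigma_e}-\lambda_{e,v}\,\bar y_v\big). \tag{5.1}$$

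The *profile equations* are $F(y)=0$. Inequalities for $N$, $F$ and $\bar y$ are meant in every coordinate $v\notin Z$.

**Lemma 5.** *There is a continuous map $g\mapsto y(g)$ from $\mathbb R^{V\setminus Z}$ to the profiles with $N(y(g))=g$ and $\|y^\sigma(g)\|\le C\|g\|^{1+\sigma}$. Moreover, every profile with $N(y)>0$ has $\bar y>0$.*

Proof: Regard $g$ as a supply vector, and merge $Z$ into one node with supply $-\sum_v g_v$. We treat the values $\sigma\in\Sigma$ in increasing order. At stage $\sigma$, the flows on arcs of smaller stiffness have been fixed and deducted from the supplies. The remaining supplies sum to zero on each component of the graph of arcs with stiffness at least $\sigma$. At the first stage this holds by connectivity.

In each such component, contract the arcs of stiffness greater than $\sigma$, and solve (2.1) on the arcs of stiffness $\sigma$ with the laws $\phi_e^{-1}$. Arcs that have become loops receive flow zero. Normalize the potential to zero at one fixed node of the component, namely the node containing $Z$ if it is present. These potentials define $y^\sigma$. After the new flows are deducted, the supplies are balanced on each contracted set, as the next stage requires. After the last stage they vanish, so $N(y)=g$.

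At each stage the flow runs from higher to lower potential. It is therefore acyclic and bounded by the total supply, which is $O(\|g\|)$. This gives the bound on $y^\sigma$. Boundedness and uniqueness at each stage give continuity.

Now let $N(y)>0$, and suppose that some $\bar y_v\le0$. Let $\sigma$ be the least value of $b_v$ for which this happens. Let $S$ be the set of minimizers of $\bar y_v$ among the nodes with $b_v=\sigma$. Consider an arc $e=vw$ with $v\in S$ and $w\notin S$. We have $\sigma_e\le\sigma$, since otherwise $b_w=\sigma$ and $\bar y_w=\bar y_v$. Hence $b_w\ge\sigma_e$. So either $y_w^{\sigma_e}=0$, or $b_w=\sigma_e$ and $y_w^{\sigma_e}=\bar y_w$.

If $\sigma_e<\sigma$, then $y_v^{\sigma_e}=0\le y_w^{\sigma_e}$ by the choice of $\sigma$. If $\sigma_e=\sigma$, then $y_v^\sigma\le y_w^\sigma$ by the choice of $S$. Thus $\sum_{v\in S}N_v(y)\le0$, a contradiction. □

**Lemma 6.** *Let $y$ be a profile and $v\notin Z$.*

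1. *If $F(y)>0$ and $\bar y>0$, then $\limsup_j j^{(1+b_v)/\Gamma}d^j_v\le\bar y_v$.*
2. *If $F(y)<0$, then $\liminf_j j^{(1+b_v)/\Gamma}d^j_v\ge\bar y_v$.*

Proof: Put $Y^i:=\sum_{\sigma\in\Sigma}y^\sigma\, i^{-(1+\sigma)/\Gamma}$, so that $i^{(1+b_v)/\Gamma}Y_v^i\to\bar y_v$. On an arc $e=vw$ the terms with $\sigma<\sigma_e$ cancel, and hence

$$Y^i_v-Y^i_w=\big(y_v^{\sigma_e}-y_w^{\sigma_e}+o(1)\big)\,i^{-(1+\sigma_e)/\Gamma}.$$

On $Z$ we have $Y^i=0$, and for $w\notin Z$

$$Y^{i-1}_w-Y^i_w=\Big(\frac{1+b_w}{\Gamma}\,\bar y_w+o(1)\Big)\,i^{-(1+b_w+\Gamma)/\Gamma}.$$

Here $b_w+\Gamma\ge\sigma_e$, with equality exactly if $e$ is critical.

Take any sweep order with the given first ends. Let $i(w):=i$ if $w$ precedes $v$, and $i(w):=i-1$ otherwise. The two expansions give

$$i^{1/\Gamma}\sum_{e=vw}\xi_{e,v}\big(Y^i_v-Y^{i(w)}_w\big)\ \longrightarrow\ F_v(y). \tag{5.2}$$

There are finitely many nodes and orders. So in both cases there is an index $J$ such that, for $i\ge J$, all these sums have the sign of $F(y)$.

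In the first case this says that $\tau_v$, evaluated at the values $Y_w^{i(w)}$, is less than $Y^i_v$. Since $\tau_v$ is monotone, induction along a sweep shows that

$$d^{j}\le Y^{i}\ \Longrightarrow\ d^{j+1}\le Y^{i+1}\qquad(j\ge j_0,\ i\ge J).$$

As $\bar y>0$, we can enlarge $J$ so that $Y^J>0$ outside $Z$. As $d^j\to0$, there is a $j_1\ge j_0$ with $d^{j_1}\le Y^J$. Then $d^{j_1+\ell}\le Y^{J+\ell}$ for all $\ell$, which proves the first claim.

In the second case the same implication holds with both inequalities reversed. For large $J$ we have $Y^J\le d^{j_0}$. At an enclosed node this holds because (5.2) forces $Y^J_v<0$. At the other nodes outside $Z$ it holds because $d^{j_0}_v>0$ and $Y^i\to0$. Hence $d^{j_0+\ell}\ge Y^{J+\ell}$ for all $\ell$. □

**Lemma 7.** *The profile equations have a positive solution.*

Proof: For $g\ge0$ we have $\bar y(g)\ge0$, by Lemma 5 and continuity. Hence $B(g):=N(y(g))-F(y(g))\ge0$. The Hölder continuity of $\phi_e$ and Lemma 5 give

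$$\|B(g)\|\le C\sum_{e\text{ critical}}\|g\|^{(1+b_e)/(1+\sigma_e)}.$$

All these exponents are less than one. So there is an $L$ such that, for every $\eta\in(0,1]$, the continuous map $g\mapsto B(g)+\eta\mathbf 1$ sends $[0,L]^{V\setminus Z}$ into itself. By Brouwer's theorem it has a fixed point $g_\eta>0$. Then $F(y(g_\eta))=\eta\mathbf 1$, and $\bar y(g_\eta)>0$ by Lemma 5.

Lemmas 4 and 6 now show that $\bar y_v(g_\eta)\ge c$ at the ends of all critical arcs, with $c$ independent of $\eta$. If $g$ is an accumulation point of $g_\eta$ as $\eta\to0$, then $y(g)$ is a positive solution. □

### 5.2 Convergence to the Profile

**Theorem 3.** *Let $\Gamma>0$, let the run be consistent, and let $y$ be any positive solution of the profile equations. Then*

$$\lim_{j\to\infty}j^{(1+b_v)/\Gamma}(\pi^*_v-\pi^j_v)=\bar y_v\quad\forall\, v\notin Z,\qquad \lim_{j\to\infty}j^{1/\Gamma}\mathcal E_j=2\sum_{v\notin Z}N_v(y)>0.$$

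*In particular, all positive solutions have the same leading coefficients. The limits depend on the start only through $Z$, and on the pivot strategy only through the first ends.*

Proof: For $t>0$ consider the scaled profile $\tilde y^\sigma:=t^{1+\sigma}y^\sigma$. On critical arcs $\sigma_e=b_e+\Gamma$, so homogeneity gives

$$F_v(\tilde y)=t\sum_{e=vw}\phi_e\big(y_v^{\sigma_e}-y_w^{\sigma_e}-t^{-\Gamma}\lambda_{e,v}\,\bar y_v\big).$$

Let $t>1$. Then $F(\tilde y)\ge0$, with strict inequality at every first end. We make all these inequalities strict by an arbitrarily small change of $\tilde y$.

Let $S:=Z\cup\{v:F_v(\tilde y)>0\}$, and suppose that $S\ne V$. Let $\sigma$ be the largest stiffness of an arc between $S$ and $V\setminus S$. Add a small positive constant to $\tilde y^\sigma$ on $V\setminus S$. The result is a profile, because $Z\subseteq S$ and no stiffer arc crosses the cut. The strict inequalities persist by continuity. No node outside $S$ is a first end, so $F_v=N_v$ there. None of these values decreases, and the value at the outer end of a crossing arc of stiffness $\sigma$ increases. Thus $S$ grows.

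After at most $n$ steps we have a positive profile $y'$ with $F(y')>0$, as close to the scaled profile as we wish. Since $N(y')\ge F(y')$, Lemma 5 gives $\bar y'>0$. By Lemma 6,

$$\limsup_j j^{(1+b_v)/\Gamma}d^j_v\le t^{1+b_v}\bar y_v.$$

For $t<1$ the same construction with reversed signs gives $F(y')<0$. So the lower limit is at least $t^{1+b_v}\bar y_v$. Letting $t\to1$ proves the first formula.

An arc $e=vw$ with $w\in Z$ has $\sigma_e\le b_v$. Hence $j^{(1+\sigma_e)/\Gamma}d^j_v\to y_v^{\sigma_e}$. By (4.2), $j^{1/\Gamma}\mathcal E_j$ converges to twice the sum of $\phi_e(y_v^{\sigma_e})$ over these arcs. That sum equals $\sum_{v\notin Z}N_v(y)$, because all other arcs cancel. The limit is positive by Theorem 2. □

### 5.3 Dead Ends

A *dead end* is an arc with an end of degree one.

**Corollary 1.** *Let $\Gamma>0$.*

1. *If the idle arcs contain no cycle, all consistent runs with the same anchors have the same limits in Theorem 3.*
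2. *If all critical arcs are dead ends, every run with the pivot strategy of [7] is consistent.*
3. *Suppose that the only idle arc is a dead end $e$. Let $R$ be the effective resistance between its inner end and $Z$ when each other arc $f$ has the linear resistance $\Phi_f'(q_f^*)$. Then every consistent run satisfies*

$$\mathcal E_j\sim2\left(\frac{R}{k_e\,\alpha_e\, j}\right)^{1/k_e}.$$

Proof: 1. Let $e=vw$ be critical with first end $v$. Let $A$ be the component of $v$ in the graph of the arcs other than $e$ with stiffness at least $\sigma_e$. These arcs are idle, so $w\notin A$. All nodes of $A$ have bottleneck value less than $\sigma_e$. Subtracting $\lambda_{e,v}\bar y_v$ from $y^{\sigma_e}$ on $A$ therefore gives a profile with the same leading coefficients. If we now declare $w$ to be the first end of $e$, every term of $F$ in (5.1) has its old value. So first ends can be exchanged one at a time without changing the limits.

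2. Let $v$ have degree one, with neighbor $u$. Under this strategy $v$ precedes $u$ only if the sweep starts at $v$. If $u$ precedes $v$ in some sweep, then $\varepsilon(v)\le0$ at the end of it, and the next sweep does not start at $v$. So the relative order changes at most once.

3. Here $\Gamma=k_e$, and $b_v=0$ outside $Z$. Let $a>0$ be the leading coefficient on $e$. By $F(y)=0$, the vector $N(y)$ vanishes except at the first end. There it equals $g:=\phi_e(\Delta)-\phi_e(\Delta-a/k_e)$, where $\Delta$ is the value of $y^{k_e}$ at the first end minus that at the other end. The equation at the node of degree one forces $\Delta=a/k_e$ or $\Delta=0$. In both cases $g=\phi_e(a/k_e)$. The vector $y^0$ is the voltage of a current $g$ from $e$ to $Z$, so $a=Rg$. Hence $g^{k_e}=R/(k_e\alpha_e)$. □

*Example 2.* Take the path $v,u,o$ with $\Phi_e(q)=q|q|$ on both arcs, $s=(0,1,-1)$ and $\pi^0=0$. Then $R=2$, and Corollary 1 gives $\mathcal E_j\sim4/j$. This can be checked directly. In the order $u,v,o$ the flow into $o$ satisfies $q_{j+1}=(1+q_j^2)/2$, and $\mathcal E_j=2(1-q_j)$. So $\mathcal E_{j+1}=\mathcal E_j-\mathcal E_j^2/4$.

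If the order is reversed after every sweep, only every second visit to $u$ has an effect, and $\mathcal E_j\sim8/j$. Switching between the two patterns over rapidly growing periods makes $j\mathcal E_j$ oscillate between $4$ and $8$. So Theorem 3 fails without a condition on the order.

## 6 The Geometric Case

Now let $\Gamma=0$, and let all sweeps use the same order. Every arc at a node $v\notin Z$ has $\sigma_e\le b_v$, with equality for at least one arc. Set $\chi_{e,v}:=1$ if $\sigma_e=b_v$, and $\chi_{e,v}:=0$ otherwise.

We define a map $T_0:x\mapsto x'$ on $\mathbb R_+^{V\setminus Z}$ by solving, node by node in the given order,

$$\sum_{e=vw}\phi_e\Big(\chi_{e,v}\,(x'_v)^{1+\sigma_e}-\chi_{e,w}\,\tilde x_w^{\,1+\sigma_e}\Big)=0. \tag{6.1}$$

Here $\tilde x_w=0$ on $Z$. Outside $Z$ we take $\tilde x_w=x'_w$ if $w$ precedes $v$, and $\tilde x_w=x_w$ otherwise. The left side is nonpositive at $x_v'=0$, strictly increasing and unbounded. So $T_0$ is well defined and continuous. An *eigenvalue* of $T_0$ is a number $\rho$ with $T_0(z)=\rho z$ for some nonzero $z\ge0$.

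Without idle arcs, $T_0$ is the Gauss–Seidel matrix of the linearized network, as in the classical theory [13]. The following proof uses a standard perturbation from nonlinear Perron–Frobenius theory [11].

**Theorem 4.** *Let $\Gamma=0$ and let the visiting order be fixed. Then $T_0$ has a largest eigenvalue $\rho$, and $\lim_j\mathcal E_j^{1/j}=\rho<1$.*

Proof: We use the variables $x_v:=d_v^{1/(1+b_v)}$. By (4.1)–(4.3), $c\|x^j\|\le\mathcal E_j\le C\|x^j\|$ for $j\ge j_0$. Let $T$ be the map that performs the updates $d_v:=\tau_v(d)$, $v\notin Z$, of one sweep in these variables. It preserves order, and $x^{j+1}=T(x^j)$ for $j\ge j_0$.

Replace $x$ and $x'$ by $tx$ and $tx'$ in the balance equation at $v$, and divide by $t$. As $t\downarrow0$ we obtain (6.1). The left side of (6.1) is strictly increasing in $x'_v$, so the zeros converge as well. Induction along the sweep gives $T(tx)/t\to T_0(x)$.

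For $\eta>0$, apply Brouwer's theorem on the unit simplex to the normalization of $z\mapsto T_0(z)+\eta\mathbf 1$. We obtain $z^\eta>0$ and $\rho_\eta$ with $T_0(z^\eta)+\eta\mathbf 1=\rho_\eta z^\eta$. Then $T(tz^\eta)\le\rho_\eta tz^\eta$ for all small $t$. The numbers $t_j:=\max_v x^j_v/z^\eta_v$ tend to zero, so $t_{j+1}\le\rho_\eta t_j$ for large $j$. Letting $\eta\to0$ along a subsequence, we get an eigenvalue $\rho$ with $\limsup_j\|x^j\|^{1/j}\le\rho$.

Conversely, let $\rho'>0$ be any eigenvalue, with eigenvector $z$, and let $0<\mu<\min\{\rho',1\}$. Then $T(tz)\ge\mu tz$ for all small $t$. The vector $z$ vanishes at enclosed nodes, because $T_0$ does. All other coordinates of $x^{j_0}$ are positive. So $x^{j_0}\ge tz$ for some small $t>0$, and hence $x^{j_0+\ell}\ge\mu^\ell tz$ for all $\ell$.

Thus $\liminf_j\|x^j\|^{1/j}\ge\min\{\rho',1\}$. Theorem 2 forces $\rho'<1$. So the lower limit is at least every eigenvalue, and the upper limit is at most the eigenvalue $\rho$. □

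## 7 Conclusions

For power-law networks, the polynomial order of convergence of potential adjustment is fixed by the idle arcs and their position relative to the anchors. No choice of sweep orders changes it, and a single idle nonlinear dead end outside the anchors can replace geometric decay by a power law. For consistent runs we also obtained the leading constant, and for fixed orders with $\Gamma=0$ the exact geometric rate.

Theorems 1 and 2 apply to the strategy of [7] on every network of this kind. We proved that this strategy is consistent only when the critical arcs are dead ends. Whether $j^{1/\Gamma}\mathcal E_j$ converges under it on other networks, for a suitable rule of choosing the next neighbor, remains open.
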